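# Half-space depth beyond Pareto tails: ratio consistency below every power of the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Einmahl, Li and Liu (2015) showed that the half-space depth can be estimated with vanishing relative error outside the convex hull of the data when the tail is asymptotically Pareto. We extend their theorem to infinite-dimensional classes of light and heavy tails, in which the tail is specified only up to an unknown holomorphic factor. These classes contain normal mixtures, arbitrary bounded signals in normal noise, Weibull-type densities with nonconvex contours, and regularly varying laws with oscillating slowly varying parts. A single affine invariant estimator, with no threshold to choose, is almost surely uniformly ratio consistent on the new classes and on the original one. On the new classes it reaches depth $\exp\{-(\log n)^r\}$ for every $r$ below an explicit exponent $\rho\in(1,2)$, and no estimator can exceed this exponent. For a given class we also prove a finite-sample bound that attains the exact order $(\log n)^\rho$ in every dimension up to $n^{1-\eta}$.

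## 1. Introduction

A depth function orders the points of $\mathbb R^d$ from the center of a distribution outward. The best known is the half-space depth of Tukey (1975); see Donoho and Gasko (1992) and Zuo and Serfling (2000). Its empirical version vanishes off the convex hull of the sample, which is where control charts and classifiers often need it most.

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbb R^d$. For a unit vector $u$ put $S_u(w)=\mathbb P(u^TX\ge w)$. The half-space depth is
$$D(x)=\inf_{\|u\|=1}S_u(u^Tx).$$
Einmahl, Li and Liu (2015), henceforth ELL, extrapolate each $S_u$ by a Pareto tail. They assume multivariate regular variation,
$$\mathbb P(X\in tB)/\mathbb P(\|X\|\ge t)\to\nu(B)<\infty\qquad(t\to\infty),\tag{1}$$
for Borel sets $B$ bounded away from the origin with $\nu(\partial B)=0$, together with
$$t^{\alpha}\,\mathbb P(\|X\|>t)\to c\in(0,\infty),\qquad \inf_{\|u\|=1}\nu\{x:u^Tx\ge1\}>0.\tag{2}$$
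They further assume that the $S_u$ are continuous, and that an estimator $\hat\gamma$ with $\sqrt k(\hat\gamma-1/\alpha)=O_p(1)$ is given, where $k\to\infty$ and $k/n\to0$. Their Theorem 2 states that their estimator $R_n$ satisfies
$$\sup_{x:\,D(x)\ge\delta_n}\left|\frac{R_n(x)}{D(x)}-1\right|\to0\tag{3}$$
in probability, if $n\delta_n\to0$ and $\log(n\delta_n)=o(\sqrt k)$. They point out that the normal distribution is not covered, that the estimator is not affine invariant, and that the choice of $k$ is open.

Later consistency results for extreme depth regions also assume regular variation; see He and Einmahl (2017) and, for elliptical laws, Pere, Ilmonen and Viitasaari (2024). Singha, Kratz and Vadlamani (2025) allow light tails, but treat the empirical depth and need $n\delta_n\to\infty$. Nagy and Dvořák (2021) and Clémençon et al. (2026) rank outlying points by other depth notions. De Valk (2016) estimates the logarithms of polynomially small probabilities under general tail conditions, which does not give (3). We know of no published result giving (3) beyond the hull for a nonparametric class of multivariate light-tailed laws.

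The goal of this paper is to free (3) from the Pareto model. On a suitable scale we write a tail as $e^{-t}H(t)$. Condition (2) makes $H$ converge. We instead let $H$ be an unknown function, as large as $e^{Mt^s}$ or as small as $e^{-Mt^s}$ with $s<1$, that is holomorphic in a sector of half-angle $\theta$. We show that the attainable order of $\log(1/\delta_n)$ is then exactly $(\log n)^\rho$, where
$$\rho=\frac{1+\lambda}{s+\lambda},\qquad\lambda=\frac{\pi}{2\theta}.\tag{4}$$
Since $\rho>1$, these depths are smaller than every power of $1/n$. Our estimator needs no knowledge of $s$, $\theta$, $M$ or the type of tail, and it is also consistent under (1) and (2).

As an illustration, let $P$ be a nondegenerate normal law in dimension $d=\lfloor(\log n)^{3/2}\rfloor$. A new observation $Y$ has depth $\exp\{-(1/2+o_p(1))d\}$, so its empirical depth is zero with probability tending to one. Our estimator is not told that $P$ is normal, yet it satisfies $R_n(Y)/D(Y)\to1$ in probability (Remark 4).

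The method draws on three older ideas. The first is the conditional stability of analytic continuation, which rests on the two-constants theorem; see Demanet and Townsend (2019) and Trefethen (2020). The second is to bound an estimation error by a modulus of continuity, as in Donoho and Liu (1991). The third is the eventual identification of countably many closed hypotheses, as in Cover (1973) and Dembo and Peres (1994). The reduction to one-dimensional projections is that of ELL.

Section 2 contains the estimator, the theorems and examples. Section 3 draws two consequences for applications, and Section 4 gives concluding remarks. The proofs are in Section 5.

## 2. Methodology and main results

### 2.1. Dimension one

By a *tail* we mean a nonincreasing function $S:\mathbb R\to[0,1]$. We use two distances,
$$h(S_1,S_2)=\sup\big|\sqrt{S_1}-\sqrt{S_2}\big|,\qquad \Delta_\delta(S_1,S_2)=\sup\big|\log(S_1\vee\delta)-\log(S_2\vee\delta)\big|.$$
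The data control $h$, whereas we wish to control $\Delta_\delta$. We also use $\Delta_\delta$ for functions on $\mathbb R^d$. It is nonincreasing in $\delta$, and $\Delta_{\delta_n/2}(R_n,D)\to0$ implies (3).

Let $0<s<1$, $0<\theta\le\pi/2$ and $M\ge1$. Then $\lambda\ge1$ and $1<\rho<2$ in (4). Let $\mathcal A(s,\theta,M)$ be the set of holomorphic functions $H$ on the sector
$$\Sigma(\theta,M)=\{M+\zeta:\ \zeta\ne0,\ |\arg\zeta|<\theta\}$$
that are real on $(M,\infty)$ and satisfy
$$|H(t)|\le e^{M|t|^s}\ \text{ on }\Sigma(\theta,M),\qquad H(t)\ge e^{-Mt^s}\ \text{ for real }t>M.$$

We define three classes of tails. In each of them $\mu\in\mathbb R$, $\sigma>0$, $\gamma,\alpha\in[1/M,M]$ and $H\in\mathcal A(s,\theta,M)$ may depend on $S$.

- **Light tails** $\mathcal L(s,\theta,M)$: $\ S(\mu+\sigma t^\gamma)=e^{-t}H(t)$ for $t>M$.
- **Heavy tails** $\mathcal H(s,\theta,M)$: $\ S(\mu+\sigma e^{\gamma t})=e^{-t}H(t)$ for $t>M$.
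- **Near-Pareto tails** $\mathcal P(\beta,\eta,M)$, with $\beta\ge0$ and $\eta>0$: $\ |\log S(\mu+\sigma w)+\alpha\log w|\le\eta w^{-\beta}$ for $w\ge M$.

All three are invariant under changes of location and scale. The first theorem is deterministic. It says how far closeness in $h$ propagates into the tail.

**Theorem 1.** *Let $\mathcal C$ be $\mathcal L(s,\theta,M)$ or $\mathcal H(s,\theta,M)$. There are $c,T_0>0$, depending only on $s,\theta,M$, with the following property. If $S_1,S_2\in\mathcal C$ and $h(S_1,S_2)<e^{-T}$ with $T\ge T_0$, then*
$$\Delta_\delta(S_1,S_2)\le\exp(-cT^{s\rho})\qquad\text{for }\delta=\exp(-cT^\rho).$$

### 2.2. Higher dimensions

We say that $P$ is *of class* $\mathcal C$ if $S_u\in\mathcal C$ for every unit vector $u$. Section 2.3 gives sufficient conditions in terms of $P$ itself.

Consider the classes of Section 2.1 with rational $s,\lambda,\beta,\eta,M$. Enumerate their $h$-closures as $\mathcal C_1,\mathcal C_2,\dots$, once and for all and in any order. Let $S_{n,u}$ be the empirical version of $S_u$. For $n\ge3$ put
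$$N=\frac n{d\log n},\qquad\varepsilon_n=\frac6{\sqrt N},\qquad \mathcal B_0(u)=\{S:\ h(S,S_{n,u})\le\varepsilon_n\}.$$

We go through $i=1,\dots,n$ in turn. If $\mathcal B_{i-1}(u)\cap\mathcal C_i$ is nonempty for every $u$, we *accept* $\mathcal C_i$ and set $\mathcal B_i(u)=\mathcal B_{i-1}(u)\cap\mathcal C_i$. Otherwise we set $\mathcal B_i(u)=\mathcal B_{i-1}(u)$. These sets are never empty. From now on $R_n$ denotes the estimator given by
$$\hat S_u(w)=\sup_{S\in\mathcal B_n(u)}S(w),\qquad R_n(x)=\inf_{\|u\|=1}\hat S_u(u^Tx).$$
Its upper level sets are convex, because each $\hat S_u$ is nonincreasing.

**Theorem 2.** *The estimator $R_n$ is affine invariant. Fix $d\ge1$ and $P$, and let $\delta_n\in(0,1)$. Then, almost surely, $\Delta_{\delta_n}(R_n,D)\to0$ and (3) holds, in each of the following cases.*

*(a) $P$ satisfies (1) and (2), and $\log(1/\delta_n)=O(\log n)$.*

*(b) $P$ is of some class $\mathcal P(\beta,\eta,M)$ with $\beta>0$ and the same index $\alpha$ in all directions, and $\log(1/\delta_n)=O(n^r)$ for some $0<r<\beta/(2\beta+\alpha)$.*

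*(c) $P$ is of some class $\mathcal L(s,\theta,M)$ or $\mathcal H(s,\theta,M)$, and $\log(1/\delta_n)=O((\log n)^r)$ for some $0<r<\rho$.*

*If $s$ and $\lambda$ are rational, then $\log(1/\delta_n)=o((\log n)^\rho)$ suffices in (c).*

The next theorem gives a bound that is uniform over the class and the dimension. It also shows that the range in (c) is sharp, even for a fixed $P$ and for estimators that know the class.

**Theorem 3.** *Let $\mathcal C$ be $\mathcal L(s,\theta,M)$ or $\mathcal H(s,\theta,M)$.*

*(i) Place the closure of $\mathcal C$ first in the list. There are $c,N_0>0$, depending only on $s,\theta,M$, such that for all $d\ge1$ and $n\ge3$ with $N\ge N_0$, and every $P$ of class $\mathcal C$, with probability at least $1-n^{-2}$,*
$$\Delta_\delta(R_n,D)\le\exp\{-c(\log N)^{s\rho}\}\qquad\text{for }\delta=\exp\{-c(\log N)^\rho\}.$$

*(ii) Fix $d\ge1$ and let $M\ge M_0(d,s)$. For every sequence of estimators $\tilde R_n$ there is a spherically symmetric $P$ of class $\mathcal C$ such that, with $\delta_n=\exp\{-9(\log n)^\rho\}$,*
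$$\limsup_{n\to\infty}\ \mathbb P\left(\sup_{x:\,D(x)\ge\delta_n}\left|\log\frac{\tilde R_n(x)}{D(x)}\right|\ge\frac{(\log n)^{s\rho}}6\right)\ge\frac12.$$

**Remark 1.** Case (a) uses neither the continuity assumption of ELL nor their assumption on $\hat\gamma$. The latter is normally verified through a second-order condition like that in (b). The best rate for the Hill estimator is then $\sqrt k\asymp n^{\beta/(2\beta+\alpha)}$ [Hall (1982)]. Case (b) reaches every smaller exponent without a choice of $k$.

**Remark 2.** If a $\hat\gamma$ as in ELL is supplied, a small modification recovers their whole range under (1) and (2). Put $w_u=\sup\{w:\hat S_u(w)\ge1/n\}$, and replace $\hat S_u(w)$ by $n^{-1}(w/w_u)^{-1/\hat\gamma}$ for $w>w_u$. The proof of (a) gives $S_u(w)\sim n^{-1}(w/w_u)^{-\alpha}$, uniformly in $u$ and $w>w_u$. Where $S_u(w)\ge\delta_n$, the logarithmic error is therefore $o_p(1)+O_p(|\log(n\delta_n)|/\sqrt k)$.

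**Remark 3.** Case (c) requires a new estimator. Far out along a ray, the logarithm of the ELL estimator is affine in $y=\log\|x\|$. For the standard normal law, $\log D=-e^{2y}/2+O(y)$. For a spherical law with $\mathbb P(\|X\|>t)\sim t^{-\alpha}\log t$, we have $\log D=-\alpha y+\log y+\text{const}+o(1)$. For no $\eta>0$ is either function within $o(1)$ of an affine one between the levels $n^{-1}$ and $n^{-1-\eta}$.

**Remark 4.** If $d\le n^{1-\eta}$, then $\log N\asymp\log n$, so the dimension affects only the constants in Theorem 3(i). Parts (b) and (c) of Theorem 2 also allow $d$ and $P$ to vary with $n$, with $N$ in place of $n$ in the conditions on $\delta_n$. It suffices that $N\to\infty$ and that all $S_u$ are location-scale images of one fixed tail. This covers the normal and Student laws with arbitrary nonsingular scatter matrices.

### 2.3. Distributions covered by the theorems

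**Proposition 1.**

*(i) Let $g$ be positively homogeneous of degree $p>0$, and positive and Hölder continuous on the unit sphere. Suppose that on $\{g>M\}$ the law $P$ has density*
$$f(x)=e^{-g(x)}H_{x/\|x\|}(g(x)),$$
*where $H_v\in\mathcal A(s,\theta,M)$, $\theta<\pi/2$, and $H_v(t)$ is jointly measurable. Then $P$ is of class $\mathcal L(s,\theta,M')$ for some $M'$.*

*(ii) Let $X=Y+\Gamma_J^{1/2}Z$, where $Z$ is standard normal and independent of $(Y,J)$. Suppose that each value of $J$ has probability at least $1/K$, that the $\Gamma_j$ are positive definite with $\Gamma_i\le K^2\Gamma_j$ for all $i,j$, and that $\|\Gamma_J^{-1/2}Y\|\le K$. Then $P$ is of class $\mathcal L(1/2,\pi/2,M')$, where $M'$ depends only on $K$.*

*(iii) Let $X=\xi V$, where $\xi\ge0$ and $V$ are independent, $\|V\|\le1$, and $\mathbb P(u^TV>0)>0$ for all $u$. Suppose that $\mathbb P(\xi\ge e^{\gamma t})=e^{-t}H(t)$ for $t>M$, with $\gamma>0$ and $H\in\mathcal A(s,\theta,M)$. Then $P$ is of class $\mathcal H(s,\theta,M')$ for some $M'$.*

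Theorem 2(c) therefore gives (3) with $\delta_n=\exp\{-(\log n)^r\}$ for the following laws and their affine images.

| Distribution | Range |
|---|---|
| Density proportional to $e^{-g}$, with $g$ as in (i), convex or not | $r<2$ |
| Density proportional to $e^{-Q}$, with $Q$ a polynomial of degree $p$ with positive definite leading form | $r<2p/(2p-1)$ |
| Finite normal mixture plus an arbitrary independent bounded vector | $r<4/3$ |
| $\xi V$ with $\mathbb P(\xi\ge t)=t^{-\alpha}(\log t)^b$ for large $t$, $b\in\mathbb R$ | $r<2$ |
| $\xi V$ with $\mathbb P(\xi\ge t)=t^{-\alpha}\exp\{(\log t)^s\sin\log\log t\}$ for large $t$ | $r<2/(1+s)$ |

Apart from the case $b=0$, none of these laws satisfies (2). Theorem 3(ii) concerns the full classes, so a particular row may admit a longer range.

## 3. Impact on applications

Let $\delta_n\to0$ be as in Theorem 2, and write $\eta_n=\Delta_{\delta_n/2}(R_n,D)$. Then $\eta_n\to0$ almost surely.

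### 3.1. Statistical process control

Consider a chart that signals when $R_n(Y)<\delta_n$. Once $\eta_n<\log2$,
$$\{D<e^{-\eta_n}\delta_n\}\subset\{R_n<\delta_n\}\subset\{D<e^{\eta_n}\delta_n\}.$$
Suppose that $\delta\mapsto P\{D<\delta\}$ is regularly varying at zero, as it is for normal and Student laws. Then the conditional false alarm rate, divided by that of the chart based on the true $D$, tends to one almost surely.

### 3.2. Classification

Take samples of size $n$ from two laws covered by Theorem 2, with depths $D^{(1)}$ and $D^{(2)}$, and let $\eta_n$ be the larger of the two errors. Assign $x$ to the law with the larger estimated depth. Once $2\eta_n<\log2$, this rule agrees with its population version at every $x$ for which $D^{(1)}(x)\vee D^{(2)}(x)\ge\delta_n$ and $|\log(D^{(1)}(x)/D^{(2)}(x))|>2\eta_n$. This includes points far outside both hulls.

## 4. Concluding remarks

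Ratio consistency beyond the data does not require a finite-dimensional tail model. Holomorphy can take its place, and (4) gives the resulting range exactly. As with any tail assumption, holomorphy cannot be confirmed from a finite sample.

Our results concern what is statistically attainable. The estimator is defined through infinite-dimensional feasibility problems, and we give neither an efficient algorithm nor numerical values for the constants. The classes require the same type of tail in all directions, and they exclude bounded supports. Relaxing these restrictions, and computing $R_n$, are natural next problems.

## 5. Proofs

Positive constants $c,C$ may change from line to line. In Lemmas 3 and 4 and the proof of Theorem 1 they depend only on the parameters of the class. We use two consequences of monotonicity. For tails $S_1,S_2$ and a point $w^*$ with $S_1(w^*)>0$,
$$\big|\sqrt{S_2/S_1}-1\big|\le h(S_1,S_2)\big/\sqrt{S_1(w^*)}\quad\text{on }(-\infty,w^*],\tag{5}$$
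$$\Delta_\delta(S_1,S_2)\le\sup_{w\le w^*}\big|\log(S_2(w)/S_1(w))\big|\quad\text{if }S_1(w^*)\le\delta.\tag{6}$$

The proof of Theorem 1 rests on three lemmas. The first is a two-constants estimate for a sector.

**Lemma 1.** *Let $0<\vartheta\le\pi/2$, $0<r<R$ and $K,L\ge0$. Let $G$ be holomorphic on $\{0<|\zeta|<R,\ |\arg\zeta|<\vartheta\}$, with $|G|\le e^K$ there and $|G|\le e^{-L}$ on $(0,r]$. Then*
$$|G(\zeta)|\le\exp\{K-L(r/R)^{\pi/(2\vartheta)}\}\qquad\text{for }0<\zeta\le R/4.$$

*Proof.* Put $z=(\zeta/R)^{\pi/(2\vartheta)}$ and $a=(r/R)^{\pi/(2\vartheta)}$. The domain becomes the right half $U$ of the unit disc, and the segment becomes $(0,a]$. It suffices to treat real $z\in(a,1/4]$.

For $z\notin[-a,a]$, let $J(z)$ be the root of $J+1/J=2z/a$ with $|J|<1$. It is holomorphic, and $|J|\le a/|z|$. Taking real parts gives $(1+|J|^{-2})\operatorname{Re}J=2\operatorname{Re}z/a$. Hence $\operatorname{Re}J\le2|J|^2\operatorname{Re}z/a$ on $U\setminus(0,a]$.

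The harmonic function $v=\operatorname{Re}J-2a\operatorname{Re}z$ is thus at most $1$, and its upper limits on the imaginary axis and on the unit circle are at most $0$. By the maximum principle, $\log|G|+Lv\le K$ on $U\setminus(0,a]$. For $z\in(a,1/4]$ we have $J\ge a/(2z)\ge2a$, so $v\ge a$. ∎

The second lemma is an elementary case of the Turán-type inequalities for exponential polynomials; see Nazarov (1993).

**Lemma 2.** *For each integer $m$ there is $C_m$ such that every $Q(t)=\sum_{j=1}^mc_jt^{\kappa_j}$ with $\kappa_j\in[0,m]$ satisfies*
$$|Q(t)|\le C_m\sup_{[r,2r]}|Q|\qquad\text{whenever }0<r\le|t|\le18r,\ \operatorname{Re}t>0.$$

*Proof.* The function $y\mapsto Q(re^y)$ solves $\prod_j(d/dy-\kappa_j)f=0$. Solutions are entire, and they depend continuously on $(\kappa_j)$ and on the initial data at $0$, locally uniformly in $y$. Restrict to the compact set of all $(\kappa_j)\in[0,m]^m$ and all initial vectors of norm one. On it, $\sup_{[0,\log2]}|f|$ is continuous and positive, and $\sup_{|y|\le4}|f|$ is continuous. The ratio of the second to the first is therefore bounded. ∎

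The third lemma matches the scales of two tails. For $i=1,2$ let $w_i(t)=\mu_i+\sigma_i\psi_i(t)$. Here either $\psi_i(t)=t^{\gamma_i}$ for both $i$, or $\psi_i(t)=e^{\gamma_it}$ for both $i$, with $\gamma_i\in[1/M,M]$. Put
$$a=\frac{\sigma_1}{\sigma_2},\qquad b=\frac{\mu_1-\mu_2}{\sigma_2},\qquad F(t)=\frac{S_2(w_1(t))}{S_1(w_1(t))}.$$

**Lemma 3.** *Suppose that $|\log S_i(w_i(t))+t|\le Mt^s$ for $t>M$ and $i=1,2$. There are $t_0,\varepsilon_0,C$, depending only on $s$ and $M$, such that the following hold.*

*(i) If $t\ge t_0$ and $|F(t)-1|\le1/2$, then $w_1(t)=w_2(\chi(t))$ for some $\chi(t)>M$, and $|\chi(t)-t|\le4Mt^s\le t/4$.*

*(ii) If $h(S_1,S_2)<\varepsilon_0$, then $a$, $1/a$ and $|b|$ are at most $C$.*

*Proof.* (i) For large $t_0$ we have $S_2(w_1(t))\le\frac32e^{-t+Mt^s}<S_2(w_2(M+1))$. So $\chi=\chi(t)>M$ exists. Comparing logarithms gives
$$|\chi-t|\le Mt^s+M\chi^s+\log2.$$
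For large $t_0$ this forces $\chi\le2t$, and the bound follows.

(ii) By (5), part (i) applies at $t_0$ and $2t_0$ when $\varepsilon_0$ is small. Thus $\chi(t_0)\in[3t_0/4,5t_0/4]$ and $\chi(2t_0)\in[3t_0/2,5t_0/2]$. At both points $a\psi_1(t)+b=\psi_2(\chi(t))$. Subtracting the two equations bounds $a$ above and below, and either equation then bounds $b$. ∎

**Proof of Theorem 1.** Write $S_i(w_i(t))=e^{-t}H_i(t)$, and let $T$ be large. By (5),
$$|S_2/S_1-1|\le e^{-T/3}\quad\text{on }(-\infty,w_1(T)].\tag{7}$$

*Step 1: the change of scale.* By Lemma 3(ii), $\chi(t)=\psi_2^{-1}(a\psi_1(t)+b)$ extends holomorphically to $\operatorname{Re}t>T/4$. In the light and heavy cases, respectively, it equals
$$a^{1/\gamma_2}t^{\gamma_1/\gamma_2}\Big(1+\frac ba t^{-\gamma_1}\Big)^{1/\gamma_2}\qquad\text{and}\qquad\frac1{\gamma_2}\Big\{\gamma_1t+\log a+\log\Big(1+\frac bae^{-\gamma_1t}\Big)\Big\}.$$
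In the light case, expand the binomial series up to order $\lfloor1/\gamma_2\rfloor$. In both cases we obtain
$$|\chi(t)-t-Q(t)|\le C\qquad\text{for }\operatorname{Re}t>T/4,\tag{8}$$
with $Q$ as in Lemma 2 and $m=\lceil M^2\rceil+2$.

*Step 2: doubling the range.* Let $T\le R\le T^2$ and assume that
$$|F-1|\le1/2\quad\text{on }[T/2,R].\tag{9}$$
By (7), this holds for $R=T$. Put $\vartheta=\theta-1/\log T$ and
$$W=\{T/2+\zeta:\ 0<|\zeta|<8R,\ |\arg\zeta|<\vartheta\}.$$
Lemma 3(i) and (8) give $|Q(t)|\le Ct^s$ on $[T/2,R]$. For $t\in W$ take $r=\min(|t|,R/2)$. Then $[r,2r]\subset[T/2,R]$ and $r\le|t|\le18r$. By Lemma 2 and (8),
$$|\chi(t)-t|\le C|t|^s\qquad\text{on }W.\tag{10}$$

The distance from $t=T/2+\zeta\in W$ to the complement of $\Sigma(\theta,M)$ is at least
$$(T/2-M)\sin\theta+|\zeta|\sin(1/\log T)\ge c|t|/\log T.$$
As $|t|\ge T/2$ and $s<1$, this exceeds the bound in (10). So $\chi$ maps $W$ into $\Sigma(\theta,M)$, and
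$$G(t)=e^{t-\chi(t)}H_2(\chi(t))-H_1(t)$$
is holomorphic on $W$. By (10), $|G|\le\exp(CR^s)$ on $W$.

At real points of $W$ we have $G=H_1(F-1)$. Hence (7) gives $|G|\le e^{-T/4}$ on $(T/2,T]$. Since $\pi/(2\vartheta)\le\lambda+C/\log T$ and $R\le T^2$,
$$\{T/(16R)\}^{\pi/(2\vartheta)}\ge c(T/R)^\lambda.$$
Lemma 1, with radii $T/2$ and $8R$, and the lower bound on $H_1$ now give
$$|F-1|\le\exp\{C_1R^s-2c_1T^{1+\lambda}R^{-\lambda}\}\quad\text{on }(T/2,2R].\tag{11}$$
The constants $C_1,c_1$ do not depend on $R$ or $T$.

*Step 3: iteration.* Choose $c_0\le1$ with $C_1c_0^{s+\lambda}\le c_1$. By (4), $(s+\lambda)\rho=1+\lambda$. So for $R\le c_0T^\rho$ the right side of (11) is at most
$$\exp(-c_1T^{1+\lambda}R^{-\lambda})\le\exp(-c_1T^{s\rho})\le1/2.$$
Thus (9) passes from $R$ to $2R$ as long as $R\le c_0T^\rho$. Starting from $R=T$, we obtain $|F-1|\le\exp(-c_1T^{s\rho})$ on $[T,c_0T^\rho]$.

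Finally, $s\rho<1$ and $S_1(w_1(c_0T^\rho))\le\exp(-c_0T^\rho/2)$. The theorem follows from the last bound on $F$, together with (7) and (6). ∎

For Theorem 2 we also need the near-Pareto analogue.

**Lemma 4.** *Let $S_1,S_2\in\mathcal P(\beta,\eta,M)$ with $h(S_1,S_2)<\varepsilon$, and let $\alpha$ be the index of $S_1$. Fix $A\ge1$. If $\varepsilon$ is small enough, depending only on $\beta,\eta,M,A$, then:*

*(i) for $\beta=0$, $\ \Delta_{\varepsilon^A}(S_1,S_2)\le8(A+1)\eta$;*

*(ii) for $\beta>0$ and all $\delta\in(0,1)$, $\ \Delta_\delta(S_1,S_2)\le C\varepsilon^{2\beta/(2\beta+\alpha)}\{1+\log(1/\delta)\}$.*

*Proof.* We may assume that $S_1$ has location $0$ and scale $1$. Let $\mu,\sigma,\alpha_2$ be the parameters of $S_2$. Lemma 3 applies with $\psi_1(t)=e^{t/\alpha}$, $\psi_2(t)=e^{t/\alpha_2}$, $s=1/2$ and a larger $M$. So $|\mu|$, $\sigma$ and $1/\sigma$ are bounded. Put $L=\log(S_2/S_1)$. For $w\ge C$,
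$$L(w)=(\alpha-\alpha_2)\log w+\alpha_2\log\sigma-\alpha_2\log(1-\mu/w)+e(w),\tag{12}$$
where $|e(w)|\le\min(2\eta,Cw^{-\beta})$. By (5), $|L|\le C\varepsilon R^{\alpha/2}$ on $(-\infty,2R]$, provided that $R\ge M$ and this bound is small.

(i) Take $R=\varepsilon^{-1/\alpha}$. The first two terms of (12) form an affine function of $\log w$. Its modulus is at most $2\eta+o(1)$ at $w=\sqrt R$ and at $w=R$, and hence at most $(4A+1)(2\eta+o(1))$ on $[R,R^{A+1}]$. Therefore $|L|\le8(A+1)\eta$ on $(-\infty,R^{A+1}]$. Since $S_1(R^{A+1})\le e^\eta\varepsilon^{A+1}\le\varepsilon^A$, (6) applies.

(ii) Take $R=\varepsilon^{-2/(2\beta+\alpha)}$, so that $\varepsilon R^{\alpha/2}=R^{-\beta}$. Expanding the logarithm in (12) gives, uniformly in $y\ge1$,
$$L(Ry)=a_0+a_0'\log y+\sum_{1\le j<\beta}a_jy^{-j}+O(R^{-\beta}).$$
The left side is $O(R^{-\beta})$ on $[1,2]$, where the functions $1,\log y,y^{-j}$ are linearly independent. So all the coefficients are $O(R^{-\beta})$, and $|L(Ry)|\le CR^{-\beta}(1+\log y)$ for $y\ge1$. Apply (6) with $w^*=R(e^\eta/\delta)^{1/\alpha}$. ∎

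The hypotheses on $h$ in Theorem 1 and Lemma 4 are strict inequalities, and $\Delta_\delta$ is $h$-continuous. Both results therefore remain true when $S_2$ lies only in the closure of the class.

**Proof of Theorem 2.** *Invariance.* A nonsingular affine map of the data permutes the directions and changes each projection by an increasing affine map. The distance $h$ and the classes $\mathcal C_i$ are invariant under such maps. So the same classes are accepted, and $R_n$ is affine invariant.

*The confidence band.* Let $P_n$ be the empirical measure. We use the Vapnik–Chervonenkis relative deviation inequalities; see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1. For a class of sets $B$ with shatter coefficient $\mathbb S(\cdot)$, each of the events
$$\sup_B\frac{P(B)-P_n(B)}{\sqrt{P(B)}}>y,\qquad\sup_B\frac{P_n(B)-P(B)}{\sqrt{P_n(B)}}>y$$
has probability at most $4\mathbb S(2n)e^{-ny^2/4}$. For half-spaces, $\mathbb S(2n)\le(2n+1)^{d+1}\le n^{4d}$. Also $|\sqrt p-\sqrt q|\le|p-q|/\sqrt{p\vee q}$. Hence the event
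$$E_n=\Big\{\sup_uh(S_{n,u},S_u)\le\varepsilon_n\Big\}$$
has probability at least $1-8n^{-5d}\ge1-n^{-2}$. Almost surely, $E_n$ occurs for all large $n$. All bounds below hold deterministically on $E_n$, so measurability of $R_n$ plays no role.

*Selection.* Call $i$ *true* if $S_u\in\mathcal C_i$ for all $u$, and fix a true index $i_0$. If $i<i_0$ is not true, some $S_u$ has positive $h$-distance from the closed set $\mathcal C_i$. Let $n\ge i_0$ be so large that $2\varepsilon_n$ is below these finitely many distances. On $E_n$, none of these classes is accepted. By induction on $i\le i_0$, we then have $S_u\in\mathcal B_i(u)$ for all $u$, and every true $i\le i_0$ is accepted. Consequently,
$$S\in\mathcal C_{i_0}\quad\text{and}\quad h(S,S_u)<3\varepsilon_n\qquad\text{for all }u\text{ and all }S\in\mathcal B_n(u).\tag{13}$$
The map $y\mapsto\log(y\vee\delta)$ is continuous and nondecreasing, so it commutes with suprema and infima. Therefore
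$$\Delta_\delta(R_n,D)\le\sup_u\Delta_\delta(\hat S_u,S_u)\le\sup_u\sup_{S\in\mathcal B_n(u)}\Delta_\delta(S,S_u).\tag{14}$$
This argument involves $P$ only through the location-scale types of the $S_u$, which justifies Remark 4.

The conditions on $\delta_n$ are unchanged when $\delta_n$ is halved. It thus suffices to show that $\Delta_{\delta_n}(R_n,D)\to0$.

*Cases (b) and (c).* The classes grow when $s,\lambda,\eta,M$ increase or $\beta$ decreases. We may therefore take all parameters rational and keep the strict inequality for $r$. Now combine (13) and (14) with Lemma 4(ii) in case (b), and with Theorem 1 in case (c), taking $\varepsilon=e^{-T}=3\varepsilon_n$. Since $T\sim\frac12\log n$, this also proves the last assertion of the theorem.

*Case (a).* Put $c_u=c\,\nu\{x:u^Tx\ge1\}$, with $c$ from (2). We claim that $t^\alpha S_u(t)\to c_u$ uniformly in $u$. This is Lemma 1 of ELL; we check that it does not need continuity of the $S_u$.

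By homogeneity, $\nu$ gives no mass to hyperplanes that miss the origin. So the convergence holds for each $u$. Let $u_j\to u$, $t_j\to\infty$ and $0<\eta<1$. By (2),
$$\mathbb P(|(u_j-u)^TX|>\eta t_j)=o(t_j^{-\alpha}).$$
All limit points of $t_j^\alpha S_{u_j}(t_j)$ therefore lie between $(1+\eta)^{-\alpha}c_u$ and $(1-\eta)^{-\alpha}c_u$. Letting $\eta\downarrow0$ gives $t_j^\alpha S_{u_j}(t_j)\to c_u$. On the compact sphere, this implies that $c_u$ is continuous and that the convergence is uniform.

By (2), $\inf_uc_u>0$. Taking $\mu=0$ and $\sigma=c_u^{1/\alpha}$, we see that for every rational $\eta>0$ the law $P$ is of class $\mathcal P(0,\eta,M)$ for some integer $M$. Choose $A\ge1$ with $\delta_n\ge(3\varepsilon_n)^A$ for large $n$. Then (13), (14) and Lemma 4(i) give
$$\limsup_n\Delta_{\delta_n}(R_n,D)\le8(A+1)\eta\quad\text{almost surely.}$$
Now let $\eta\downarrow0$. ∎

**Proof of Theorem 3.** (i) On $E_n$ the first class is accepted, so (13) holds with $i_0=1$. For large $N$ we have $T=\log(1/(3\varepsilon_n))\ge\frac13\log N$. Apply Theorem 1 and (14).

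(ii) *Construction.* For integers $n_1<n_2<\cdots$ put
$$K_j=(2\log n_j)^{1+\lambda},\qquad t_j=(2K_j)^{1/(s+\lambda)},\qquad\varphi_j(t)=\exp(-K_jt^{-\lambda}-t/t_j).$$
Then $(\log n_j)^\rho\le t_j\le8(\log n_j)^\rho$. Take $n_1$ large, and let $n_j$ grow so fast that
$$K_{j+1}\ge2K_j,\qquad t_{j+1}^{1-s}\ge t_j,\qquad t_j\ge2^j.\tag{15}$$
For $\omega\in\{0,1\}^{\mathbb N}$ define
$$H_\omega(t)=e^{-t^s}+\sum_j\omega_j2^{-j}\varphi_j(t).$$
Since $\lambda\theta=\pi/2$, we have $|\varphi_j|\le1$ on $\{|\arg t|<\theta\}$. So $H_\omega$ is holomorphic there, with $|H_\omega|\le2$. Also $H_\omega(0+)=1$.

We check that $e^{-t}H_\omega(t)$ is nonincreasing on $(0,\infty)$. The derivative of $e^{-t-t^s}$ is at most $-e^{-t-t^s}$. It therefore suffices to show that $(e^{-t}\varphi_j)'\le e^{-t-t^s}$ for each $j$. This derivative is negative for $t\ge\tau:=(\lambda K_j)^{1/(1+\lambda)}$. For $t<\tau$ put $y=K_jt^{-\lambda}\ge\tau/\lambda$. As $n_1$ is large,
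$$e^t(e^{-t}\varphi_j)'\le\lambda y(y/K_j)^{1/\lambda}e^{-y}\le e^{-y/2}\le e^{-\tau^s}\le e^{-t^s}.$$

So there is a positive random variable $\xi$ with $\mathbb P(\xi\ge t)=e^{-t}H_\omega(t)$. Let $V$ be uniform on the unit sphere and independent of $\xi$. Let $P_\omega$ be the law of $\psi(\xi)V$, where $\psi(t)=t$ in the light case and $\psi(t)=e^t$ in the heavy case. Its projections have a common tail $S_\omega$, and its depth is $D_\omega(x)=S_\omega(\|x\|)$.

*Membership of the class.* For $t>0$,
$$e^tS_\omega(\psi(t))=\mathbb E\big[e^{t-t'}H_\omega(t');\,V_1>0\big],\tag{16}$$
where $t'=t/V_1$ in the light case and $t'=t-\log V_1$ in the heavy case. If $|\arg t|<\theta$, then $|\arg t'|<\theta$ and $\operatorname{Re}t'\ge\operatorname{Re}t$. So the right side of (16) is holomorphic and bounded by $2$ on this sector.

For real $t\ge1$ we have $t\le t'\le t+1$ on the event $\{V_1\ge t/(t+1)\}$. This event has probability at least $c_dt^{-(d-1)/2}$. Thus (16) is at least $c_dt^{-(d-1)/2}e^{-1-(t+1)^s}$. It follows that every $P_\omega$ is of class $\mathcal C$ when $M\ge M_0(d,s)$.

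*Separation.* Let $\|x_j\|=\psi(t_j)$. For large $j$ and all $\omega$,
$$D_\omega(x_j)\ge\exp(-t_j-Mt_j^s)\ge\delta_{n_j}.$$
By (15), $\varphi_i(t_j)\le\exp(-t_j^s)$ for all $i\ne j$. So if $\omega_j=0$, then
$$D_\omega(x_j)\le\mathbb P(\xi\ge t_j)\le2\exp(-t_j-t_j^s).$$
On $[t_j,t_j+1]$ we have $\varphi_j\ge\exp(-t_j^s/2-2)$. So if $\omega_j=1$, then (16) gives
$$D_\omega(x_j)\ge c_dt_j^{-(d-1)/2}2^{-j}\exp(-t_j-t_j^s/2-3).$$
For large $j$, switching $\omega_j$ therefore changes $\log D_\omega(x_j)$ by at least $t_j^s/3$.

*Indistinguishability.* The function $e^{-t}\varphi_j(t)$ is unimodal and vanishes at $0$ and $\infty$. So switching $\omega_j$ changes the law of $\xi$, in total variation, by at most
$$\max_te^{-t}\varphi_j(t)\le\exp\big(-K_j^{1/(1+\lambda)}\big)=n_j^{-2}.$$
The law of a sample of size $n_j$ changes by at most $1/n_j$.

Let $p_j(\omega)$ be the probability, under $P_\omega$, that $|\log(\tilde R_{n_j}(x_j)/D_\omega(x_j))|\ge t_j^s/6$. If $\omega$ and $\omega'$ differ only in coordinate $j$, and $j$ is large, the last two steps give $p_j(\omega)+p_j(\omega')\ge1-1/n_j$. Give $\omega$ independent fair coordinates. By Fatou's lemma,
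$$\mathbb E\limsup_jp_j(\omega)\ge\limsup_j\mathbb E\,p_j(\omega)\ge1/2.$$
Hence some $\omega$ has $\limsup_jp_j(\omega)\ge1/2$, and $P=P_\omega$ has the required property. ∎

**Proof of Proposition 1.** (i) Put $m_u=\min\{g(y):u^Ty\ge1\}$, which is bounded away from $0$ and $\infty$. Write $\kappa=g(y)/m_u$, so that $\kappa\ge1$ on this half-space. For $t>M$, a change of variables gives
$$e^tS_u\big((t/m_u)^{1/p}\big)=(t/m_u)^{d/p}\int_{u^Ty\ge1}e^{-(\kappa-1)t}H_{y/\|y\|}(\kappa t)\,dy.$$
Let $t\in\Sigma(\theta,M')$ with $M'$ large. Then $\kappa t\in\Sigma(\theta,M)$, and $\operatorname{Re}t-M|t|^s\ge1$ because $\theta<\pi/2$. As $\kappa^s\le\kappa$, the integrand has modulus at most $\exp\{M|t|^s-(\kappa-1)\}$. So the right side is holomorphic and bounded by $C|t|^{d/p}e^{M|t|^s}$, uniformly in $u$.

Let $q$ be the Hölder exponent of $g$. For real $t\ge1$, the half-space contains a ball of radius $ct^{-1/q}$, next to a minimizer of $g$, on which $\kappa\le1+1/t$. For $t>M$ the right side is therefore at least $ct^{-d/q}e^{-1-M(t+1)^s}$. Enlarging $M'$ completes the proof.

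(ii) Put $\sigma_j^2=u^T\Gamma_ju$ and $\sigma_*=\max_j\sigma_j$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Then
$$S_u(\sigma_*\sqrt{2t})=\mathbb E\,\bar\Phi(k\sqrt{2t}-y),$$
where $k=\sigma_*/\sigma_J\in[1,K]$ and $y=u^TY/\sigma_J\in[-K,K]$.

The function $\bar\Phi(z)=e^{-z^2/2}\int_0^\infty e^{-zv}\phi(v)\,dv$ is entire, and $|\bar\Phi(z)|\le e^{-\operatorname{Re}(z^2)/2}$ for $\operatorname{Re}z\ge0$. For $\operatorname{Re}t>K^2$, the expectation is therefore holomorphic, with modulus at most $\exp(-\operatorname{Re}t+K^2\sqrt{2|t|})$. Since $k=1$ with probability at least $1/K$, for real $t$ it is at least $K^{-1}\phi(\sqrt{2t}+K+1)$. These bounds give the claim, with $\gamma=1/2$.

(iii) On $\{u^TV>0\}$ put $y=-\gamma^{-1}\log(u^TV)\ge0$. For $t>M$,
$$e^tS_u(e^{\gamma t})=\mathbb E\big[e^{-y}H(t+y);\,u^TV>0\big].$$
The right side is holomorphic on $\Sigma(\theta,M)$, with modulus at most $e^{M|t|^s}\sup_{y\ge0}e^{-y+My^s}$.

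The sets $\{u:\mathbb P(u^TV>a)>a\}$ are open, increase as $a\downarrow0$, and cover the sphere. By compactness, one of them is the whole sphere. For real $t>M$ the right side is therefore at least $ce^{-Mt^s}$, uniformly in $u$. ∎
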